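# Random Dominating Trees Preserve the Average Distance to Every Set within a Constant Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Embedding an $n$-point metric into a random dominating tree can force some distances to stretch by a factor $\Omega(\log n)$. We show that this loss disappears for the sum of distances to a set. For every finite metric with positive weights on its points, we construct a distribution over dominating trees on the same points with the following property: for every nonempty set $S$, the expected weighted sum of tree distances to $S$ is at most an absolute constant times the true sum. No weight is moved, and the distribution does not depend on $S$. No constant bound holds if the trees must be ultrametrics, or if distances are raised to a power greater than one.

Consequently, under any constraint on the set of centers, median clustering is as approximable in general metrics as in tree metrics, up to a constant factor. For constraints given by a conflict graph, we also classify all hereditary graph classes by approximability, assuming P ≠ NP.

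## 1 Introduction

Let $(V,d)$ be a metric on $n\ge2$ points with weights $w_v>0$. The cost of a nonempty set of centers $S\subseteq V$ is
$$\mathrm{cost}_d(S)=\sum_{v\in V}w_v\,d(v,S).$$
Chalermsook and Venkatasubramanian [5] studied the following problem with unit weights, motivated by constrained clustering and database repair.

**Problem 1.1 (MWIS).** Given $d$ and a conflict graph $G$ on $V$, find an independent set $S$ of $G$ that minimizes $\mathrm{cost}_d(S)$.

Their central question is how the difficulty of this problem is divided between the conflicts and the distances. One way to separate the two is to simplify the metric without looking at the constraint. The simplified metric must then be faithful to every set $S$, since any set might be the best feasible one.

**Problem 1.2.** Is there a random tree on $V$ that shortens no distance and increases the expected cost of each $S$ by only a constant factor?

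**Tree embeddings.** The closest earlier result is the theorem of Fakcharoenphol, Rao and Talwar [10], which sharpens work of Bartal [3]. It answers Problem 1.2 with the factor $O(\log n)$, and this factor is optimal for individual distances. Mendel and Naor [19] handle a wider class of clustering objectives at a loss of $O(\log^2 n)$.

Better bounds are known on average over all pairs [1], and for pairs that involve a few terminals fixed in advance [9]. Neither settles Problem 1.2. The cost of $S$ depends on at most $n$ pairs, and these change with $S$.

**Constraints on the centers.** Constant factors for the median objective are known for particular constraints, such as cardinality, matroid and knapsack constraints [7, 18]. These algorithms round a linear program and reroute clients to representatives chosen from its solution, so they do not give an embedding. For the maximum-distance objective, Chakrabarty and Negahbani [4] reduce any down-closed constraint to a problem on partitions, losing a factor of 3.

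### 1.1 Our Contributions

We answer Problem 1.2 affirmatively. Throughout, $C=3\cdot10^5$; we have not tried to optimize this constant.

**Theorem 1.** For every finite metric $(V,d)$ with positive weights, there is a distribution over trees $T$ with vertex set $V$, in which each edge $uv$ has length $d(u,v)$, such that
$$\mathbb E\,[\mathrm{cost}_{d_T}(S)]\le C\cdot \mathrm{cost}_d(S)\qquad\text{for every nonempty }S\subseteq V.$$
For rational input, the distribution has polynomial support and can be listed in expected polynomial time.

The distribution depends on the weights. There is also a version without weights, in which the set is random and every point has its own guarantee.

**Theorem 2.** For every finite metric $(V,d)$ and every random nonempty set $S\subseteq V$, there is a random tree $T$ of the same form, independent of $S$, such that $\mathbb E\,d_T(v,S)\le C\cdot\mathbb E\,d(v,S)$ for every $v\in V$.

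In Theorem 1, each point keeps its weight and has one position in the tree, where it acts both as a client and as a possible center. Under this requirement, two natural strengthenings are false.

**Theorem 3.** For arbitrarily large $n$, the following exist.

1. A weighted $n$-point metric on which every random dominating ultrametric loses a factor $\Omega(\log n)$ for some $S$.
2. For each fixed $q>1$, a weighted $n$-point metric on which every random dominating tree loses a factor $\Omega(n^{(q-1)/2})$ in $\sum_v w_v\,d(v,S)^q$ for some $S$.

These examples use exponentially varying weights. Both losses remain unbounded for unit weights.

Thus the hierarchical partitions of [3, 10] cannot prove Theorem 1, and the theorem has no analogue for the $k$-means cost.

**Table 1.** Worst-case loss over all sets $S$, for arbitrary positive weights.

| Bound | Ultrametrics, $q=1$ | Trees, $q=1$ | Trees, $q>1$ |
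|---|---|---|---|
| Upper | $O(\log n)$ [10] | $O(1)$ (Theorem 1) | – |
| Lower | $\Omega(\log n)$ (Theorem 3) | $1$ | $\Omega(n^{(q-1)/2})$ (Theorem 3) |

Theorem 1 changes only the metric, so it reduces a constrained problem to the same problem on a tree. Let $f:2^V\to[0,\infty]$ be efficiently computable. It may encode opening costs, and $f(S)=\infty$ marks an infeasible set.

**Corollary 4.** Suppose that, for some class of functions $f$ and weights $w$, the objective $f(S)+\mathrm{cost}_d(S)$ has a polynomial-time $\alpha$-approximation whenever $d$ is a tree metric. Then it has a $C\alpha$-approximation in expected polynomial time in every metric.

Constant-factor approximability is therefore decided by the constraint on tree metrics. For MWIS we determine exactly which hereditary classes of conflict graphs admit it. We also rule out approximation for planar graphs with their own shortest-path metric, the case left open in [5, Table 1]. These two results assume P ≠ NP, and they combine short reductions with known algorithms.

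**Techniques.** Put a price on every ball, which one can think of as the probability that the ball misses $S$. We build a tree in which each point walks toward the root through a sequence of balls, and every point of such a ball is close in the tree to its center. The walk can stop at the first ball that meets $S$.

Unlike a walk in an ultrametric, this walk can stay at one scale for many steps, provided that prices keep falling. These long stretches must sometimes be cut so that larger balls stay together. We arrange that each edge risks being cut at only one scale, and this removes the logarithm.

Several ingredients have precedents. Greedy selection by fractional cost or coverage appears in [4, 7], shortcuts to a center in shallow-light trees [16], and cutting at a random depth in [17]. Building a distribution of trees from prices goes back to [6], and our update rule is that of [13].

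**Limitations.** If $d$ is the shortest-path metric of a graph, our trees need not be subgraphs of it. We do not know whether Theorem 1 holds with that additional requirement. Corollary 4 does not improve the numerical ratios for the constraints treated in [7, 18].

**Organization.** Section 3 proves the lower bounds. Section 4 constructs a tree for given prices, and Section 5 derives Theorems 1 and 2 and Corollary 4. Section 6 treats conflict graphs.

## 2 Preliminaries

**Dominating Trees:** A tree $T$ with edge lengths, whose vertex set contains $V$, is *dominating* if $d_T(u,v)\ge d(u,v)$ for all $u,v\in V$. Vertices outside $V$ are Steiner vertices. An ultrametric $\rho$ is dominating if $\rho\ge d$.

**Steiner Point Removal:** Gupta [14] gives a polynomial-time algorithm that turns $T$ into a tree $T'$ with vertex set $V$ and $d_T\le d_{T'}\le 8d_T$ on $V$; see also [11, Theorem 3.1]. If $T$ is dominating, we may then shorten each edge $uv$ of $T'$ to length $d(u,v)$. The result is still dominating. We may therefore use Steiner vertices at the expense of a factor of 8.

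**Nodes and Balls:** Scale the metric so that distinct points are at distance greater than 1. Let $r_i=6^i$, and let $L$ be the least integer with $r_L\ge4\,\mathrm{diam}(V)$.

A *node* is a pair $a=(u,i)$ with $u\in V$ and $0\le i\le L$. It has *level* $i$, *size* $r_a=r_i$, and *ball*
$$B_a=\{x\in V: d(x,u)\le r_i/4\}.$$
The distance between two nodes is the distance between their points. We identify $v\in V$ with $(v,0)$. Balls of level 0 are singletons, and balls of level $L$ equal $V$. Let $N$ be the set of nodes of level less than $L$.

## 3 Lower Bounds

This section proves Theorem 3. The trees here may have Steiner vertices.

### 3.1 Ultrametrics

**Construction:** Take the points $0,1,\dots,m$ on the line, with $w_i=2^{-i}$. For $1\le i\le m$, let $S_i=\{0,\dots,i-1\}$. Then $\mathrm{cost}_d(S_i)\le4w_i$.

**Analysis:** Let $\rho$ be a dominating ultrametric and let $t\in\{1,\dots,m\}$. The relation $\rho<t$ is an equivalence relation whose classes have at most $t$ points. The least element $i$ of any class not containing 0 satisfies $\rho(i,S_i)\ge t$. Hence
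$$\sum_{i=1}^m\rho(i,S_i)\ge\sum_{t=1}^m\Big(\frac{m+1}{t}-1\Big)\ge m(\ln m-1).$$
For a random $\rho$, some $i$ therefore has $\mathbb E\,\rho(i,S_i)\ge\ln m-1$. The loss on $S_i$ is at least $(\ln m-1)/4$. ∎

### 3.2 Powers of Distances

**Construction:** Take two paths $a_0,\dots,a_m$ and $b_0,\dots,b_m$ with unit edges and a common end $z=a_m=b_m$. Join a new vertex $o$ to $a_0$ and $b_0$ by edges of length $\ell=m^{(q+1)/(2q)}$. Let $d$ be the metric of this cycle. In this subsection, costs use $q$-th powers.

Give $a_j$ and $b_j$ weight $2^j$. Give $o$ a weight $W$ so large that the sets $\{a_0\}$ and $\{b_0\}$ each cost at most $2W\ell^q$. For $j<m$, the set $S_j=\{o\}\cup\{a_i,b_i:i>j\}$ costs at most $c2^j$, where $c=2\sum_{s\ge0}2^{-s}(s+1)^q$.

**Analysis:** Suppose a random dominating tree loses at most a factor $D\ge1$ on every set. Then
$$\mathbb E\,d_T(a_j,S_j)^q\le cD,\qquad \mathbb E\,d_T(o,a_0)^q\le2D\ell^q,$$
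and likewise for $b_j$ and $b_0$. By Markov's inequality, some tree $T$ has all $2m$ distances of the first kind at most $t=(8cmD)^{1/q}$, and both distances of the second kind at most $R=(16D)^{1/q}\ell$.

Suppose that $D\le\varepsilon m^{(q-1)/2}$ for a sufficiently small $\varepsilon=\varepsilon(q)$. Then $t<\ell\le R<m/4$.

Form a sequence $A$ that starts with $o,a_0$ and moves from each vertex of index $j<m$ to its nearest vertex of $S_j$ in $T$. Since $t<\ell$, the sequence never returns to $o$, so it ends at $z$. It cannot change sides from a vertex of index below $m-t$. Thus each vertex of $A$ lies on the side $o,a_0,\dots,a_m$, or within distance $t$ of $z$. Define a sequence $A'$ symmetrically. Consecutive vertices of either sequence are at tree distance at most $R$.

View the edges of $T$ as segments. Every point $y$ of the tree path from $o$ to $z$ is within tree distance $R/2$ of some $x\in A$ and of some $x'\in A'$. So $d(x,x')\le R$. The two sides of the cycle meet only at $o$ and $z$, and hence $d(x,o)\le R$ or $d(x,z)\le2R$.

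These two alternatives cover the tree path by two nonempty closed sets, which must intersect. This gives $x_1,x_2\in A$ with
$$d(o,x_1)\le R,\qquad d(x_1,x_2)\le R,\qquad d(x_2,z)\le2R.$$
Then $m\le d(o,z)\le4R$, a contradiction. ∎

**Unit weights.** In either example, take the weights to be integers by scaling. Replace each point $v$ by $w_v$ copies of unit weight, at a tiny distance from one another. Given an embedding of the copies with loss $D$, restrict it to one uniformly random copy of each point, chosen independently. Averaging over these choices shows that the restriction has loss at most $2D$ for the weighted instance. So $D$ is unbounded.

## 4 A Tree for Given Prices

This section proves the main lemma.

**Lemma 5.** Given prices $p:N\to\mathbb R_{>0}$, there is a random dominating tree $T$, with charges $\mathrm{ch}_v(c)\ge0$ for $v\in V$ and $c\in N$, such that the following hold.

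1. In every outcome, for every $v$ and every nonempty $S$,
$$d_T(v,S)\le\tfrac52\sum_{c\in N:\,B_c\cap S=\emptyset}\mathrm{ch}_v(c).$$
2. For every $v$,
$$\mathbb E\sum_{c\in N}p(c)\,\mathrm{ch}_v(c)\le900\sum_{i<L}p(v,i)\,r_i.$$

For rational input, the tree and charges can be sampled in expected polynomial time.

### 4.1 Algorithm

Give the nodes of level $L$ price zero, and define
$$\pi(a)=p(a)r_a,\qquad J(u,i)=\sum_{j\ge i}\pi(u,j),\qquad \Phi(a)=J(a)-\tfrac12\pi(a).$$
The potential $\Phi$ is positive on $N$ and zero at level $L$.

**Step 1: Selecting Nodes.** Process the nodes by increasing level, and within a level by nondecreasing $J$. *Reject* a node $b$ if some previously accepted node $a$ satisfies
$$d(a,b)\le r_b\quad\text{and}\quad\Phi(a)\le J(b),$$
and set $\mathrm{rep}(b)=a$ for one such $a$. Otherwise *accept* $b$ and set $\mathrm{rep}(b)=b$.

**Observation 4.1.** All nodes of level 0 are accepted. Accepted nodes of the same level $k$ are more than $r_k$ apart. Exactly one node of level $L$ is accepted.

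*Proof.* The first statement follows from the scaling. For the second, an earlier node $a$ of the same level as $b$ has $\Phi(a)\le J(a)\le J(b)$. Finally, no node of $N$ can cause a rejection at level $L$. So the first node of that level is accepted, and the others are rejected. ∎

Call the accepted node of level $L$ the *root*. Give every other accepted node $a=(u,i)$ the parent $a'=\mathrm{rep}(u,i+1)$, using an *ordinary edge* of length $6r_a$. The parent has level at most $i+1$, and $d(a,a')\le6r_a$. Moreover,
$$\Phi(a')\le J(u,i+1)=\Phi(a)-\tfrac12\pi(a).\tag{1}$$
Since $\Phi$ strictly decreases, these edges form a tree $T_0$ on the accepted nodes.

**Step 2: Inserting Jumps.** Let $a$ be an accepted node other than the root. Its *stage* is the least $k$ greater than its level such that some accepted node $b$ of level $k$ has $d(a,b)\le r_k/2$. Such a $k$ exists because the root qualifies. By Observation 4.1 the node $b$ is unique, and we call it the *host* of $a$. Since $b$ was not rejected,
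$$\Phi(a)>J(b)=\Phi(b)+\tfrac12\pi(b).\tag{2}$$

Let $X_k$ be the set of nodes of stage $k$. These sets involve no randomness. For $k=1,\dots,L$, obtain $T_k$ from $T_{k-1}$ as follows.

1. Let $\Delta_k=r_k/56$, and choose $\theta_k$ uniformly from $[0,\Delta_k)$, independently of earlier choices.
2. For each accepted node $a$, let $h_k(a)$ be the total size of the nodes of $X_k$ on the path from $a$ to the root in $T_{k-1}$. This path includes $a$.
3. *Cut* each $a\in X_k$ for which the interval $(h_k(a)-r_a,\,h_k(a)]$ meets $\theta_k+\Delta_k\mathbb Z$. That is, replace its parent edge by an edge of length $r_k/2$ to its host. Call the new edge a *jump of stage $k$*.

By (1) and (2), every $T_k$ is a tree. Every edge is at least as long as the distance between its ends, so every $T_k$ is dominating. We output $T=T_L$.

All sizes are integers. Thus, with probability one, the cuts depend on $\theta_k$ only through $\lfloor56\theta_k\rfloor$, which can be sampled efficiently.

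**Step 3: Charging.** Fix $v$ and consider its path to the root in $T$. For each non-root node $a$ on this path, let $p^*(a)$ be the least price among the nodes from $v$ to $a$, inclusive. Charge the length $\ell(a)$ of the parent edge of $a$ to one of these nodes that has price $p^*(a)$. Let $\mathrm{ch}_v(c)$ be the total charged to $c$. Then $p^*$ is nonincreasing along the path, and
$$\sum_c p(c)\,\mathrm{ch}_v(c)=\sum_a p^*(a)\,\ell(a).\tag{3}$$

### 4.2 Accepted Balls Stay Together

All paths below are directed toward the root. The *tails* of a path are its nodes other than the last. Write $\ell(P)$ for the length of a path $P$, and $F_k(P)$ for the total size of its tails of stage greater than $k$.

The next lemma says that a long path always has many tails left for later stages to cut.

**Lemma 6.** Let $P$ be a path in $T_k$.

(a) If $k\ge1$, all tails have level below $k$, and $P$ has no jump of stage $k$, then $\ell(P)\le7F_k(P)+\frac14r_k$.

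(b) If all tails have level at most $k$, then $\ell(P)\le7F_k(P)+\frac34r_k$.

*Proof.* For $k=0$, part (b) holds because $\ell(P)=6F_0(P)$. Let $k\ge1$ and assume (b) for $k-1$.

In (a), $P$ is also a path in $T_{k-1}$. The intervals of its tails in $X_k$ are consecutive, and none meets $\theta_k+\Delta_k\mathbb Z$. Their total length is therefore less than $\Delta_k$, so $F_{k-1}(P)\le F_k(P)+\Delta_k$. By induction,
$$\ell(P)\le7F_k(P)+7\Delta_k+\tfrac34r_{k-1}=7F_k(P)+\tfrac14r_k.$$

For (b), suppose that $P$ has $t$ tails of level $k$. Each has stage greater than $k$, so its parent edge in $T_k$ is ordinary and has length $6r_k$. Deleting these $t$ edges leaves $t+1$ pieces, whose tails all have level below $k$.

A jump of stage $k$ ends at level $k$, so it can only be the last edge of a piece. By (a), each piece $Q$ has length at most $7F_k(Q)+\frac14r_k+\frac12r_k$. Hence
$$\ell(P)\le7\big(F_k(P)-tr_k\big)+\tfrac34(t+1)r_k+6tr_k\le7F_k(P)+\tfrac34r_k.\qquad∎$$

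**Lemma 7.** If $b$ is accepted and $x\in B_b$, then $d_T(x,b)\le\frac34r_b$.

*Proof.* Let $k$ be the level of $b$. The case $k=0$ is trivial, so let $k\ge1$. In $T_k$, follow the path $x=a_0,a_1,\dots,a_m$ up to the first node of level at least $k$. Ordinary edges raise the level by at most one, and jumps in $T_k$ end at level at most $k$. So $a_m$ has level exactly $k$.

We show by induction that every $a_j$ is within $r_k/2$ of $b$. For $a_0$ the distance is at most $r_k/4$. Suppose the claim holds for $a_0,\dots,a_j$, where $j<m$. Then all these nodes have stage at most $k$.

- If the edge leaving $a_j$ is a jump of stage $k$, it leads to the host of $a_j$, which is $b$.
- Otherwise, Lemma 6(a) applies to $a_0,\dots,a_{j+1}$ with $F_k=0$. This path has length at most $r_k/4$, so $d(a_{j+1},b)\le r_k/2$.

Observation 4.1 now gives $a_m=b$. Apart from a possible final jump of length $r_k/2$, the path has length at most $r_k/4$. All its tails have stage at most $k$, so later stages leave it unchanged. ∎

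*Proof of Lemma 5(1).* We may assume $v\notin S$. Let $b$ be the first node on the path from $v$ whose ball meets $S$. It exists because the ball of the root is $V$, and $b\neq v$.

The edge entering $b$, whether ordinary or a jump, has length at least $r_b/2$. By Lemma 7,
$$d_T(v,S)\le d_T(v,b)+\tfrac34r_b\le\tfrac52d_T(v,b).$$
Every edge between $v$ and $b$ is charged to a node before $b$, and the balls of those nodes miss $S$. ∎

### 4.3 Bounding the Charges

Fix $v$. Let $P_j$ be its path to the root in $T_j$, and let $P=P_L$. Define
$$Z=\sum_{a\text{ a tail of }P}p^*(a)\,r_a.$$

**Lemma 8.** In every outcome, $Z\le14J(v,0)$.

*Proof.* Call a tail of $P$ *paid* if $P$ leaves it by an ordinary edge or enters it by a jump. Summing (1) and (2) along $P$ gives
$$\sum_{a\text{ paid}}\pi(a)\le2\Phi(v,0).$$
A paid tail $a$ contributes at most $\pi(a)$ to $Z$. An unpaid tail $a\ne v$ is entered by an ordinary edge from a paid tail $c$. Since $p^*(a)\le p(c)$ and $r_a\le6r_c$, it contributes at most $6\pi(c)$. Therefore
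$$Z\le14\Phi(v,0)+\pi(v,0)\le14J(v,0).\qquad∎$$

We now compare (3) with $Z$. The ordinary edges contribute at most $6Z$. Call a jump on $P$ a *record* if all earlier jumps on $P$ have smaller stage.

**Lemma 9.** The jumps that are not records contribute at most $\frac35Z$ to (3).

*Proof.* Consider such a jump, of stage $k$. If there is an earlier jump of stage $k$, assign it to the end node of the most recent one. Otherwise, assign it to the end node of the first earlier jump of larger stage.

A node $b$ of level $j$ receives at most one jump of each stage $k\le j$. Each of these jumps starts at or after $b$, so their total contribution is at most
$$p^*(b)\sum_{k\le j}\frac{r_k}{2}\le\tfrac35\,p^*(b)\,r_b.$$
Summing over $b$ proves the lemma. ∎

Only the records need randomness. Some care is required here, because a cut changes which nodes the path visits afterwards.

**Lemma 10.** The records contribute at most $56\,\mathbb EZ$ to (3) in expectation.

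*Proof.* Let
$$Z_k=\sum_{a\in P\cap X_k}p^*(a)r_a,$$
so that $Z=\sum_kZ_k$. There is at most one record of stage $k$. We show that its expected contribution is at most $56\,\mathbb EZ_k$.

Define the phases
$$\varphi_j=\big(h_j(v)-\theta_j\big)\bmod\Delta_j\ \in[0,\Delta_j).$$
Given $\theta_1,\dots,\theta_{j-1}$, the phase $\varphi_j$ is uniform and determines $\theta_j$. So the phases are independent and uniform, and $T_j$ is determined by $\varphi_1,\dots,\varphi_j$.

Consider any path that starts at $v$, and a node $a\in X_j$ on it. Let $s(a)$ be the total size of the nodes of $X_j$ strictly before $a$ on this path. Say that $a$ *triggers* if $s(a)+r_a>\varphi_j$.

On $P_{j-1}$, the interval of $a$ is $(h_j(v)-s(a)-r_a,\,h_j(v)-s(a)]$. The largest point of $\theta_j+\Delta_j\mathbb Z$ not exceeding $h_j(v)$ is $h_j(v)-\varphi_j$. This gives the following fact.

> (∗) The first node of $P_{j-1}$ cut at stage $j$ is its first triggering node in $X_j$. If there is no such node, stage $j$ cuts no node of $P_{j-1}$.

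Fix $k$ and condition on all phases other than $\varphi_k$. This fixes $P_{k-1}$. Define two initial parts of it:

- $Q$ ends at the first triggering node of stage greater than $k$;
- $Q'$ ends at the first triggering node of stage at least $k$.

Each ends at the root if there is no such node. The path $Q$ is fixed by the conditioning, and $Q'$ is an initial part of $Q$.

Apply (∗) for $j=k,\dots,L$ in turn. No tail of $Q'$ is cut at any of these stages, so $Q'$ is an initial part of $P_k,\dots,P_L$. Its last node, unless it is the root, is cut at its own stage. Thus the first jump of stage at least $k$ on $P$, if there is one, starts at the last node of $Q'$. In particular, $P$ has a record of stage $k$ exactly when that node lies in $X_k$.

Define a function $g$ on $[0,\Delta_k)$ as follows. If $y\in[s(a),s(a)+r_a)$ for some $a\in Q\cap X_k$, let $g(y)=p^*(a)$, computed along $Q$. Otherwise let $g(y)=0$. This function is nonincreasing and does not depend on $\varphi_k$. Put $I=\int_0^{\Delta_k}g$.

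On $Q'$, the values of $p^*$ along $P$ and along $Q$ agree. So the record of stage $k$ contributes $\frac12r_k\,g(\varphi_k)$, which is zero when there is no such record. The conditional expectation of this contribution is
$$\frac{r_k}{2\Delta_k}\,I=28I.$$
On the other hand, the nodes of $Q'\cap X_k$ lie on $P$. Since $g$ is nonincreasing,
$$Z_k\ge\int_0^{\varphi_k}g\ge\frac{\varphi_k}{\Delta_k}\,I.$$
The conditional expectation of $Z_k$ is thus at least $I/2$. Removing the conditioning and summing over $k$ completes the proof. ∎

*Proof of Lemma 5(2).* By Lemmas 8, 9 and 10, the expectation of (3) is at most
$$\big(6+\tfrac35+56\big)\cdot14J(v,0)\le900J(v,0).\qquad∎$$

## 5 From Prices to All Sets

The ball of $(u,i)$ misses $S$ exactly when $r_i<4d(u,S)$. Summing a geometric series gives
$$\sum_{i:\,B_{(u,i)}\cap S=\emptyset}r_i\le\tfrac{24}{5}\,d(u,S).\tag{4}$$

### 5.1 Proof of Theorem 1

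For $c=(u,i)\in N$, let $\beta(c)=w_ur_i$. For a tree with charges, define the *load* of $c$ by
$$x(c)=\frac1{\beta(c)}\sum_vw_v\,\mathrm{ch}_v(c).$$
We find a distribution in which every node has bounded expected load. These $|N|$ inequalities will imply the inequalities for all sets $S$.

**Algorithm:** Start with $z(c)=1$ and $y(c)=0$ for all $c\in N$. Repeat the following until $\max_cy(c)\ge2\log_2|N|$.

1. Sample from Lemma 5 with prices $p(c)=z(c)/\beta(c)$ until
$$\sum_cz(c)x(c)\le1000\sum_cz(c).$$
2. Store the tree with coefficient $t=1/\max_cx(c)$.
3. For each $c$, add $t\,x(c)$ to $y(c)$ and multiply $z(c)$ by $1+t\,x(c)$.

Let $\sigma$ be the sum of the coefficients. Give each stored tree probability $t/\sigma$.

**Correctness:** Multiplying Lemma 5(2) by $w_v$ and summing over $v$ gives
$$\mathbb E\sum_cz(c)x(c)\le900\sum_cz(c).$$
So each sample succeeds with probability at least $1/10$. Each round increases some $y(c)$ by 1, so there are $O(|N|\log|N|)$ rounds. All numbers have polynomial bit length, and the expected running time is polynomial.

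A round multiplies $\sum_cz(c)$ by at most $1+1000t$. Also $z(c)\ge2^{y(c)}$, because $1+s\ge2^s$ on $[0,1]$. At termination, $Y=\max_cy(c)$ therefore satisfies
$$2^Y\le|N|\,e^{1000\sigma}.$$
Since $Y\ge2\log_2|N|$, it follows that $Y\le3000\sigma$. Thus $\mathbb E\,x(c)=y(c)/\sigma\le3000$ for every $c$.

By Lemma 5(1) and (4), every nonempty $S$ satisfies
$$\mathbb E\,\mathrm{cost}_{d_T}(S)\le\tfrac52\cdot3000\sum_{c:\,B_c\cap S=\emptyset}\beta(c)\le36000\cdot\mathrm{cost}_d(S).$$
Removing the Steiner vertices from each tree multiplies this bound by 8, and $8\cdot36000\le C$. ∎

### 5.2 Consequences

*Proof of Theorem 2.* For $\eta>0$, apply Lemma 5 with $p(c)=\Pr[B_c\cap S=\emptyset]+\eta$, sampling independently of $S$, and remove the Steiner vertices. The two parts of the lemma and (4) give
$$\mathbb E\,d_T(v,S)\le8\cdot\tfrac52\cdot900\Big(\tfrac{24}5\,\mathbb E\,d(v,S)+\eta\sum_{i<L}r_i\Big).$$
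There are finitely many trees on $V$. Let $\eta\to0$ along a sequence on which their probabilities converge. ∎

*Proof of Corollary 4.* Run the given algorithm on every tree in the support of Theorem 1, and return the solution that is best in $d$. Let $S^*$ be optimal. Some tree $T$ in the support has $\mathrm{cost}_{d_T}(S^*)\le C\,\mathrm{cost}_d(S^*)$. By domination, the solution $S$ found for this tree satisfies
$$f(S)+\mathrm{cost}_d(S)\le f(S)+\mathrm{cost}_{d_T}(S)\le\alpha\big(f(S^*)+C\,\mathrm{cost}_d(S^*)\big).\qquad∎$$

## 6 Conflict Graphs

We return to MWIS with unit weights. A graph class is *hereditary* if it is closed under induced subgraphs. Write $tK_2$ and $tP_3$ for $t$ disjoint copies of an edge and of a three-vertex path, respectively.

**Theorem 11.** Assume P ≠ NP. Consider MWIS with an arbitrary metric and a conflict graph from a hereditary class $\mathcal G$.

1. If some $tK_2$ is not in $\mathcal G$, the problem is solvable in polynomial time.
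2. If $\mathcal G$ contains every $tK_2$ but not every $tP_3$, the problem has a 7.081-approximation and no PTAS.
3. If $\mathcal G$ contains every $tP_3$, the problem has no polynomial-time $2^n$-approximation.

The conclusion of (3) also holds when $G$ is an edge-weighted planar graph and $d$ is its shortest-path metric.

*Proof.* **Case 1.** Adding centers never increases the cost, so it suffices to examine the maximal independent sets. A graph with no induced $tK_2$ has $n^{O(t)}$ of them [2], and they can be listed with polynomial delay [20].

**Case 2.** For a graph with no induced $tP_3$, one can list vertex sets in time $n^{O(t)}$ so that each induces a disjoint union of cliques and every independent set lies in one of them. This is [12, Lemma 8], building on work of Lozin and Mosca. Within each listed set, independence is a partition matroid constraint. Apply the 7.081-approximation for matroid median [18] to each set, keeping all vertices as clients, and return the best solution.

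For hardness, take a 3SAT formula with $m$ clauses and $\nu\le3m$ variables. It is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least $m/10$ clauses [15].

Create a conflicting pair $x,\bar x$ for each variable and a conflicting pair $c,c'$ for each clause. Put each $c'$ at distance $10m$ from all other vertices. Put $c$ at distance 1 from its own literals and at distance 3 from the other literals. All remaining distances are 2.

A solution of cost below $10m$ contains every $c'$. A maximal such solution is a truth assignment, and it costs $2\nu+m+2u$ if it violates $u$ clauses. This gives a gap of at least $36/35$.

**Case 3.** We use a bounded-occurrence variant of the reduction in [5, Section 3]. Satisfiability is NP-hard for formulas with a planar incidence graph in which every clause has two or three literals, and every variable occurs twice with one sign and once with the other [8]. We may assume that the incidence graph is connected.

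Create a vertex for each occurrence, and join opposite occurrences of the same variable. The resulting graph is a disjoint union of three-vertex paths. Let the distance be 1 within a clause and $M=n2^{n+1}$ between clauses.

If the formula is satisfiable, choosing one true occurrence per clause gives an independent set of cost at most $n$. Otherwise every independent set misses some clause and costs at least $M$.

**Planar graphs.** Give the edges of the last construction length $M$, and add edges of length 1 within each clause. The same two cost bounds hold in the shortest-path metric. This graph arises from the incidence graph by expanding each clause into an edge or a triangle, and then contracting each variable into its occurrence of the rarer sign. It is therefore planar. ∎

## References

1. I. Abraham, Y. Bartal, O. Neiman. Embedding metrics into ultrametrics and graphs into spanning trees with constant average distortion. *SIAM J. Comput.*, 2015.
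2. E. Balas, C. S. Yu. On graphs with polynomially solvable maximum-weight clique problem. *Networks*, 1989.
3. Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. *FOCS*, 1996.
4. D. Chakrabarty, M. Negahbani. Generalized center problems with outliers. *ICALP*, 2018.
5. P. Chalermsook, S. Venkatasubramanian. Clustering with center constraints. *FSTTCS*, 2013.
6. M. Charikar, C. Chekuri, A. Goel, S. Guha, S. Plotkin. Approximating a finite metric by a small number of tree metrics. *FOCS*, 1998.
7. M. Charikar, S. Guha, É. Tardos, D. Shmoys. A constant-factor approximation algorithm for the k-median problem. *J. Comput. Syst. Sci.*, 2002.
8. E. Dahlhaus, D. Johnson, C. Papadimitriou, P. Seymour, M. Yannakakis. The complexity of multiterminal cuts. *SIAM J. Comput.*, 1994.
9. M. Elkin, A. Filtser, O. Neiman. Terminal embeddings. arXiv:1603.02321.
10. J. Fakcharoenphol, S. Rao, K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *J. Comput. Syst. Sci.*, 2004.
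11. A. Filtser, R. Krauthgamer, O. Trabelsi. Relaxed Voronoi: a simple framework for terminal-clustering problems. arXiv:1809.00942.
12. E. Galby, P. T. Lima, A. Munaro, A. Nikabadi. Maximum list r-colorable induced subgraphs in $kP_3$-free graphs. arXiv:2505.00412.
13. N. Garg, J. Könemann. Faster and simpler algorithms for multicommodity flow and other fractional packing problems. *SIAM J. Comput.*, 2007.
14. A. Gupta. Steiner points in tree metrics don't (really) help. *SODA*, 2001.
15. J. Håstad. Some optimal inapproximability results. *J. ACM*, 2001.
16. S. Khuller, B. Raghavachari, N. Young. Balancing minimum spanning trees and shortest-path trees. *Algorithmica*, 1995.
17. P. Klein, S. Plotkin, S. Rao. Excluded minors, network decomposition, and multicommodity flow. *STOC*, 1993.
18. R. Krishnaswamy, S. Li, S. Sandeep. Constant approximation for k-median and k-means with outliers via iterative rounding. *STOC*, 2018.
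19. M. Mendel, A. Naor. Maximum gradient embeddings and monotone clustering. *Combinatorica*, 2010.
20. S. Tsukiyama, M. Ide, H. Ariyoshi, I. Shirakawa. A new algorithm for generating all the maximal independent sets. *SIAM J. Comput.*, 1977.
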